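# FMPO: Optimal Pathwise Safety with Stationary Policies for Average MDPs with Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy optimization for average-reward constrained MDPs (ACMDPs) seeks one stationary policy that is safe in the long term. Guarantees for such a policy usually assume that all policies mix quickly. Without that assumption, a policy can satisfy its constraints in the limit and still violate them for an arbitrarily long time. We determine how safe a stationary policy can be when nothing is assumed about mixing.

Let $H$ bound the optimal bias spans of the unconstrained Lagrangian problems. On any countable state space, and with any number $m$ of constraints, one stationary policy keeps its regret and all its constraint violations below $\varepsilon t+O(H^2\varepsilon^{-3}\log(2m/\xi))$ at all times $t$. This holds with probability $1-\xi$ from every initial state. Over $T$ steps, the worst-case pathwise loss of the best stationary policy is
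$$\min\{H^{1/2}T^{3/4},\ (H|S|)^{1/3}T^{2/3}\},$$
up to constants and a logarithmic factor in $m$. We also find the optimal sensitivity to perturbations in a KL trust region, up to constants alone. The proof uses state-dependent multipliers that price future violations instead of recording past ones. It yields a linear program and a policy optimization algorithm that attain these guarantees up to logarithms.

## 1. Introduction

The average criterion is attractive for safe reinforcement learning because discounting lets a policy postpone its violations. This motivated the ACPO algorithm of Agnihotri et al. (2024), which extends the trust region methods of Achiam et al. (2017) and Zhang & Ross (2021) to ACMDPs. ACPO searches over stationary policies. Its sensitivity analysis rests on a constant $\sigma^\star$, the inverse square root of the smallest spectral gap of any policy.

That constant is infinite as soon as one policy has two recurrent classes, for instance when a robot can stand still in two places. Constraints make this more than a technical problem. An optimal solution may have to divide its time between a profitable, costly region and a safe one. Travel between them loses reward, so every nearly optimal stationary policy travels rarely. Its long-run averages then say little about any trajectory of reasonable length, and a small perturbation can change them greatly.

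A controller with memory can track its accumulated violation and correct it. A stationary policy cannot. We therefore ask: *is there always a near-optimal stationary policy that is safe along individual trajectories, on a time scale that depends on neither mixing nor the number of states?* We show that there is, and we find the optimal scale.

**Main Contributions and Novelty.**

*Structural:* We construct a stationary policy whose largest-ever excess over the line $\varepsilon t$ has an exponential tail, for the regret and all constraints together. The exponent has order
$$\frac{\varepsilon^2}{H\min\{|S|,\,H/\varepsilon\}}$$
and does not depend on the number of constraints (Theorem 3.3 and Corollary 3.4). This order is optimal (Theorem 5.1). Our only hypothesis is also necessary, up to the slack $\varepsilon$, even for policies with unlimited memory (Proposition 2.2).

*Algorithmic:* One linear program finds a policy with the optimal exponent (Theorem 4.1). Forward-Multiplier Policy Optimization (FMPO) attains the optimal finite-horizon rate, up to logarithms, with an iteration bound independent of $|S|$ (Theorem 4.2). We also show that for fixed $|S|$ and $|A|$, learning an $\varepsilon$-accurate stationary policy takes $\widetilde\Theta(H/\varepsilon^3)$ samples.

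*Technical:* Past violations are not a function of the current state, but the risk of future violations is. We use this risk as a Lagrange multiplier. Following a multiplier that changes with the state has a cost (Lemma 3.1). The variance term in the Bellman equation of the risk pays that cost (Lemma 3.2).

*Significance:* Stationary policies remain adequate for long-term safety without ergodicity, and the price of using them can be stated exactly. For example, on large state spaces the best loss that can be guaranteed throughout a KL ball of radius $\delta$ is $\Theta((H^2\delta)^{1/4})$.

**Related Work.** Ross & Varadarajan (1989) and Brázdil et al. (2014) proved that stationary policies approximately attain sample-path objectives in finite communicating models. Yu et al. (2026a) showed that stationary policies lose no value in finite weakly communicating ACMDPs, although an optimal one need not exist. These results concern limits and give no time scale independent of the state space.

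Chen et al. (2022) and Yu et al. (2026b) obtain $\sqrt T$ regret with nonstationary controllers. They assume an optimal stationary policy with constant gains, and their bounds depend on its reward and cost bias spans. Theorem 3.3 derives an approximate form of that hypothesis from unconstrained quantities. Wei et al. (2025) obtain $\varepsilon^{-2}$ sample complexity for random mixtures of policies, which are feasible only on average over the draw. Approachability (Blackwell, 1956; Mannor & Shimkin, 2004) and state augmentation (Calvo-Fullana et al., 2023) give pathwise guarantees by using memory.

The closest quantitative result we know is due to Olesker-Taylor & Zanetti (2022). On an undirected graph of diameter $D$, they perturb any reversible chain by $\varepsilon$ to obtain a spectral gap of order $\varepsilon/D^2$. In our setting the diameter may be infinite and no policy need mix at all. The diffusive slowdown in our lower bound is familiar from lifted Markov chains (Chen et al., 1999).

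Several tools are borrowed. State-dependent multipliers were used in practice by Bohez et al. (2019), and exponential value functions go back to Howard & Matheson (1972). Lemma 3.1 adapts the Pasch–Hausdorff Lipschitz envelope. The fixed-point step follows Fink (1964), and the regret argument for the actor follows Even-Dar et al. (2009).

## 2. Preliminaries

The state space $S$ is finite or countable, with $1/|S|=0$ if it is infinite. The action set $A$ is finite, with $|A|\ge2$. For a transition kernel $P$, write $Ph(s,a)=\sum_{s'}P(s'|s,a)h(s')$. A stationary policy is a map $\pi:S\to\Delta(A)$. For vectors, $|\cdot|$ is the $\ell_1$ norm.

### 2.1 Constrained MDPs

The reward $r(s,a)$, costs $C_1(s,a),\dots,C_m(s,a)$, thresholds $l_i$ and target reward $J^\star$ lie in $[0,1]$. In a finite model we take $J^\star$ to be the largest reward of a feasible invariant state-action distribution. No feasible policy earns more in the long run. Put $n=m+1$ and
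$$f_0=J^\star-r,\qquad f_i=C_i-l_i,\qquad F(t)=\sum_{j<t}f(s_j,a_j)\in\mathbb R^n .$$
Thus $F_0$ is the regret and $F_1,\dots,F_m$ are the violations. We measure performance by
$$\mathcal L=\max_i\limsup_{T\to\infty}\frac{\mathbb E F_i(T)}T,\qquad R_T=\mathbb E\max_i\max_{0\le t\le T}F_i(t),\qquad O_\varepsilon=\max_i\sup_{t\ge0}\big(F_i(t)-\varepsilon t\big).$$
These are the *long-run loss*, the *pathwise loss* and the *overdraft*.

### 2.2 Lagrangian bias spans

**Assumption 2.1.** There is $H\ge1$ such that for every $\lambda\in\mathbb R^n_+$ some $h_\lambda:S\to[0,H|\lambda|]$ satisfies
$$\min_a\{\lambda\cdot f(s,a)+Ph_\lambda(s,a)\}\le h_\lambda(s)\qquad\text{for all }s.$$

Every feasible, finite, weakly communicating ACMDP satisfies this assumption. The unconstrained problem with cost $\lambda\cdot f$ has optimal gain at most zero, so its optimal bias, shifted to be nonnegative, serves as $h_\lambda$ (Puterman, 1994). In a communicating model, one may take $H$ to be any upper bound on the diameter that is at least 1.

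All our upper bounds assume Assumption 2.1. The only other property of $f$ used in Section 3 and Theorems 4.1 and 4.2 is $|f_i|\le1$. The assumption cannot be avoided.

**Proposition 2.2.** *Suppose that from every state some history-dependent policy has $\mathbb E O_\varepsilon\le H$. Then Assumption 2.1 holds for $f-\varepsilon\mathbf 1$.*

### 2.3 Trust regions

A *$\delta$-perturbation* of a stationary policy $\pi$ is any law $\mathbb P'$ on trajectories such that
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E'\,D_{\rm KL}\Big(\mathbb P'\big((a_t,s_{t+1})\in\cdot\mid s_0,a_0,\dots,s_t\big)\,\Big\|\,\pi(\cdot|s_t)\otimes P\Big)\le\delta .$$
This covers every policy within KL distance $\delta$ of $\pi$ at each state, as well as errors in the dynamics. The average is taken along the perturbed process. ACPO averages under the old stationary distribution, which need not exist here.

Our rates are expressed through
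$$\omega(\delta)=\min\big\{(H|S|\delta)^{1/3},\ (H^2\delta)^{1/4}\big\}.$$
All proofs are in Appendix A.

## 3. Safe Stationary Policies from Forward Multipliers

Fix $\varepsilon\in(0,1]$ and set
$$\alpha=2^{-12}\Big(\frac{\varepsilon^2}{H|S|}+\frac{\varepsilon^3}{H^2}\Big),\quad L=\frac{8H}\varepsilon,\quad \tau=\frac{\varepsilon}{64|S|},\quad \beta=\frac{\alpha\varepsilon}2,\quad\gamma=\frac1{1+\beta}.$$
The discount $\gamma$ is only a tool. All guarantees are undiscounted.

### 3.1 Policy Improvement with State-Dependent Multipliers

For a bounded field of multipliers $w:S\to\mathbb R^n_+$, define
$$z(s)=|w(s)|+\frac n4,\qquad d_w(s,s')=\big[\,|w(s')-w(s)|-\tau z(s)\,\big]_+,$$
$$c_w(s,a)=w(s)\cdot f(s,a)-\frac\varepsilon4z(s)-L\,\mathbb E_{s'\sim P(\cdot|s,a)}\,d_w(s,s').\tag{1}$$
This is a Lagrangian cost with a bonus for moving to states whose multipliers are different. It is concave in $w$. Let $V^\pi_w$ and $Q^\pi_w$ be the $\gamma$-discounted value functions of $c_w$ under $\pi$.

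Assumption 2.1 concerns constant multipliers. The bonus extends it to arbitrary fields.

**Lemma 3.1.** *For every bounded $w:S\to\mathbb R^n_+$ there is a deterministic stationary policy $\pi^w$ with $V_w^{\pi^w}(s)\le H|w(s)|$ for all $s$.*

We now choose the field. For a stationary policy $\pi$, let
$$(\mathcal T_i^\pi g)(s)=\sum_a\pi(a|s)\,e^{\alpha(f_i(s,a)-\varepsilon)}\,Pg(s,a).$$
A *critic* for $\pi$ is a bounded map $v:S\to[1,\infty)^n$ with $v_i\le\max\{1,\mathcal T_i^\pi v_i\}$ for every $i$. The main example is a solution of
$$v_i=\operatorname{clip}_{[1,M]}(\mathcal T^\pi_iv_i),\tag{2}$$
which measures the exponential risk of future violations of criterion $i$, capped at $M$. The *forward multipliers* and the potential of a critic are
$$w_i=v_i(v_i-1),\qquad U=\tfrac12\sum_i(v_i-1)^2 .\tag{3}$$

**Lemma 3.2.** *Let $v$ be a critic for $\pi$, and put $\Omega(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^\pi_s|w(s_t)|$. Then for every $s$,*
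$$U(s)+\tfrac12\Omega(s)\le\gamma\alpha V_w^\pi(s)+\frac n4 .$$
*This does not require Assumption 2.1.*

Suppose that $\pi$ is optimal for the cost built from its own forward multipliers. The two lemmas then give $U\le\alpha H|w|+n/4$. Both $U$ and $|w|$ are quadratic in $v$, and $\alpha H$ is small, so this bounds $v$ at every state. A fixed-point argument supplies such a policy and gives our main result.

**Theorem 3.3.** *There are a stationary policy $\pi$ and a map $v:S\to[1,M]^n$, with $M=1+\sqrt n$, such that*
$$\mathcal T_i^\pi v_i\le v_i\qquad\text{for }i=0,\dots,m.\tag{4}$$

### 3.2 Pathwise and Trust Region Guarantees

**Corollary 3.4.** *Suppose that (4) holds for some $v:S\to[1,M]^n$. Then from every initial state:*

*(a) $\mathbb P^\pi(O_\varepsilon>x)\le nMe^{-\alpha x}$ for all $x\ge0$;*

*(b) every $\delta$-perturbation of $\pi$ has $\mathcal L\le\varepsilon+\delta/\alpha$.*

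Since $\pi$ is stationary, (a) also applies to the remainder of the trajectory after any stopping time. Optimizing $\varepsilon$ gives the following rates.

**Theorem 3.5.** *(a) For every $\delta>0$ there is a stationary policy all of whose $\delta$-perturbations have $\mathcal L\le32\,\omega(\delta)$ from every initial state.*

*(b) For every $T$ there is a stationary policy with $R_T\le32\,T\,\omega\big(2\log(3n)/T\big)$ from every initial state.*

**Remark 3.6.** By Jensen's inequality, $h_i=\alpha^{-1}\log v_i$ satisfies $\mathbb E_{a\sim\pi}[f_i+Ph_i]\le h_i+\varepsilon$. One near-optimal policy therefore satisfies Bellman inequalities for the reward and all costs, with spans $O(H^2\varepsilon^{-3}\log 2n)$.

**Remark 3.7.** Consider a finite weakly communicating model in which $H$ bounds the optimal bias spans and the constraints have Slater margin $\zeta\ge\varepsilon$. Lower every threshold by $\varepsilon$ and replace $J^\star$ by $(1-\varepsilon/\zeta)J^\star$. The new target is attainable, and constant shifts do not change bias functions. Theorem 3.3 then gives an exactly feasible policy for which $\sup_t\sum_{j<t}(C_i(s_j,a_j)-l_i)$ has an exponential tail.

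## 4. Implementation of FMPO

Theorem 3.3 is nonconstructive. The concavity of $c_w$ in $w$ lets us replace its fixed point by convex optimization.

### 4.1 A Linear Program

Let $S$ be finite and $M=1+\lceil\sqrt{n|S|}\rceil$. Let $\mathcal M$ be the polytope of $\mu\ge0$ satisfying
$$\sum_a\mu(s,a)=1+\gamma\sum_{x,a}\mu(x,a)P(s|x,a)\qquad\text{for all }s.$$
Consider
$$\min_{\mu\in\mathcal M}\ \max_{w:S\to[0,M^2]^n}\ \sum_{s,a}\mu(s,a)c_w(s,a)-H\sum_s|w(s)| .\tag{5}$$

**Theorem 4.1.** *Problem (5) is a linear program with $O(n|S|^2+|S||A|)$ variables and constraints. Under Assumption 2.1 its value is nonpositive. Whether or not the assumption holds, any $\mu$ with nonpositive objective gives a policy $\pi(a|s)\propto\mu(s,a)$ that satisfies (4) with this $M$.*

The exponent $\alpha$ is unchanged. The only loss relative to Theorem 3.3 is a factor of order $\sqrt{|S|}$ in front of the exponential tail.

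### 4.2 Policy Optimization

For a cap $M\ge4$, set
$$B=\frac{4LnM^2}\beta,\qquad K=\Big\lceil2^{11}\Big(\frac B{n\varepsilon}\Big)^2\log|A|\Big\rceil,\qquad\eta=\frac1B\sqrt{\frac{2\log|A|}K}.$$
Then $K=O(M^4H^6\varepsilon^{-12}\log|A|)$.

> **Algorithm 1: Forward-Multiplier Policy Optimization (FMPO)**
>
> Start from the uniform policy $\pi_1$. For $k=1,\dots,K$:
>
> 1. Find $v_k:S\to[1,M]^n$ with $v_{k,i}\le\operatorname{clip}_{[1,M]}(\mathcal T_i^{\pi_k}v_{k,i})\le e^{\alpha\varepsilon}v_{k,i}$ for all $i$.
> 2. Form the multipliers $w_k$ by (3).
> 3. Find $\widehat Q_k$ with values in $[-B,B]$ and $\|\widehat Q_k-Q_{w_k}^{\pi_k}\|_\infty\le n\varepsilon/32$.
> 4. Set $\pi_{k+1}(a|s)\propto\pi_k(a|s)\exp(-\eta\widehat Q_k(s,a))$.

Steps 1 and 3 only evaluate the current policy. Each takes $\widetilde O(1/\beta)$ Bellman sweeps. Step 4 is a natural policy gradient step.

**Theorem 4.2.** *(a) Let $S$ be finite and $M=2+2\sqrt{n|S|}$. Some iterate has all entries of $v_k$ below $M/2$. Every such iterate satisfies the conclusions of Corollary 3.4 with $2\varepsilon$ in place of $\varepsilon$ and the same $\alpha$.*

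*(b) Let $S$ be countable, $\xi\in(0,1)$, $\varepsilon=\omega(1/T)\le1$ and $M^2=32n/(\beta\xi)$. Then $K$ is at most a polynomial in $n$, $T$, $1/\xi$ and $\log|A|$. Draw $k$ uniformly and run $\pi_k$ from any fixed state. With probability at least $1-\xi$,*
$$\max_i\max_{t\le T}F_i(t)=O\big(T\,\omega(1/T)\log(2nT/\xi)\big).$$

In (b), the selected policy is itself safe. No cancellation between different iterates is involved.

### 4.3 Unknown Transitions

**Theorem 4.3.** *Let $S$ be finite, let $r,C_i,l_i,H$ be known, and suppose that $P$ can be sampled at any state-action pair. With*
$$\widetilde O\Big(|S|^2|A|\min\{|S|,H/\varepsilon\}\,\frac H{\varepsilon^3}\Big)$$
*samples and polynomial computation, one can find a stationary policy that, with probability $1-\xi$, has $\mathcal L\le6\varepsilon$ from every initial state.*

## 5. Lower Bounds

All our lower bounds use one family of corridors. The states are $0,\dots,N$ and the actions are $a=\pm1$. The pairs $(0,-1)$ and $(N,+1)$ are *rests*, which leave the state unchanged. Every other pair is an *attempt*, which moves to $s+a$ with probability $p$ and otherwise stays. For $\rho\in(0,1/4]$, let
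$$r=\frac12+\frac a4-\rho\,\mathbf 1\{\text{attempt}\},\qquad C_1=\frac{1+a}2,\qquad l_1=\frac12 .\tag{6}$$
An optimal invariant distribution rests half of the time at each end. A stationary policy cannot remember its direction of travel, so it has to cross the corridor diffusively.

**Theorem 5.1.** *Let $H\ge1$, a bound $|S|\in\{2,3,\dots,\infty\}$ on the number of states, and $\delta>0$ satisfy $\omega(\delta)\le1/4$. There is a finite corridor within this bound that satisfies Assumption 2.1 and in which, from state $0$, every stationary policy $\pi$ has the following properties.*

*(a) Some $\delta$-perturbation of $\pi$ has $\mathcal L>\omega(\delta)/32$. Its KL divergence is at most $\delta$ at every state. If $|S|>H/\omega(\delta)$, the corridor is deterministic and only the policy is perturbed.*

*(b) If $\varepsilon=\omega(\delta)/64$ and $\mathbb P^\pi(O_\varepsilon>x)=O(e^{-\alpha'x})$ as $x\to\infty$, then $\alpha'$ is at most an absolute constant times $\alpha$.*

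*(c) If $\delta=1/T$, then $R_T\ge2^{-14}\,T\,\omega(1/T)$. In the same corridor, a time-dependent policy has $R_T\le3\sqrt{HT}$.*

Thus the exponent in Theorem 3.3 and the bound in Theorem 3.5(a) are optimal up to constants. The same is true of Theorem 3.5(b) for a fixed number of constraints. In particular, stationarity raises the pathwise loss from $T^{1/2}$ to $T^{3/4}$ even with known deterministic dynamics and a single constraint.

**Proposition 5.2.** *Let $\rho\le1/4$. Suppose that an algorithm returns a stationary policy with $\mathcal L\le\rho/32$, with probability at least $3/4$, on every two-state, two-action model that satisfies Assumption 2.1. Then it needs at least $H/(4\rho^3)$ samples.*

## 6. Conclusions

Bounded bias spans for the unconstrained Lagrangian problems are enough for one stationary policy to be near-optimal, safe along its trajectories and robust to perturbations. We found the optimal overdraft exponent, the optimal trust region sensitivity and, up to a logarithm of the number of constraints, the optimal finite-horizon loss.

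Three limitations remain. The iteration bound for FMPO is a polynomial of high degree, and we have not tested the method experimentally. Its guarantees concern the output and not every training iterate. The dependence on $|S|$ in Theorem 4.3 is not known to be optimal.

## References

- Achiam, Held, Tamar, Abbeel (2017). Constrained policy optimization. *ICML*.
- Agnihotri, Jain, Luo (2024). ACPO: A policy optimization algorithm for average MDPs with constraints. *ICML*; arXiv:2302.00808.
- Bhattacharyya, Gayen, Price, Vinodchandran (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*.
- Blackwell (1956). An analog of the minimax theorem for vector payoffs. *Pacific J. Math.*
- Bohez et al. (2019). Value constrained model-free continuous control. arXiv:1902.04623.
- Brázdil, Brožek, Chatterjee, Forejt, Kučera (2014). Markov decision processes with multiple long-run average objectives. *LMCS*.
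- Calvo-Fullana, Paternain, Chamon, Ribeiro (2023). State augmented constrained reinforcement learning. *IEEE Trans. Automatic Control*.
- Chen, Lovász, Pak (1999). Lifting Markov chains to speed up mixing. *STOC*.
- Chen, Jain, Luo (2022). Learning infinite-horizon average-reward Markov decision processes with constraints. *ICML*.
- Even-Dar, Kakade, Mansour (2009). Online Markov decision processes. *Math. Oper. Res.*
- Fink (1964). Equilibrium in a stochastic $n$-person game. *J. Sci. Hiroshima Univ.*
- Glicksberg (1952). A further generalization of the Kakutani fixed point theorem. *Proc. AMS*.
- Howard, Matheson (1972). Risk-sensitive Markov decision processes. *Management Science*.
- Mannor, Shimkin (2004). A geometric approach to multi-criterion reinforcement learning. *JMLR*.
- Olesker-Taylor, Zanetti (2022). Geometric bounds on the fastest mixing Markov chain. *ITCS*; arXiv:2111.05816.
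- Puterman (1994). *Markov Decision Processes*. Wiley.
- Ross, Varadarajan (1989). Markov decision processes with sample path constraints: the communicating case. *Operations Research*.
- Wei, Li, Yang (2025). Near-optimal sample complexity bounds for constrained average-reward MDPs. arXiv:2509.16586.
- Yu, Baek, Lee (2026a). Learning weakly communicating average-reward CMDPs: strong duality and improved regret. arXiv:2605.11586.
- Yu, Bae, Lee (2026b). Learning infinite-horizon average-reward CMDPs via state augmentation. arXiv:2609.39093.
- Zhang, Ross (2021). On-policy deep reinforcement learning for the average-reward criterion. *ICML*.

## A. Appendix

### A.1 Proofs of the Lemmas

**Proof of Proposition 2.2.** Fix $\lambda\ge0$. Let $h^0=0$ and
$$h^{j+1}(s)=\max\Big\{0,\ \min_a\big[\lambda\cdot(f(s,a)-\varepsilon\mathbf 1)+Ph^j(s,a)\big]\Big\}.$$
This sequence is nondecreasing. Under any policy, $\lambda\cdot(F(t)-\varepsilon t\mathbf 1)+h^{j-t}(s_t)$ is a submartingale until the first time $t\le j$ at which $h^{j-t}(s_t)=0$. Optional stopping, applied to the policy in the hypothesis, gives $h^j(s)\le|\lambda|\,\mathbb E_sO_\varepsilon\le H|\lambda|$. By monotone convergence, the limit of $h^j$ is the required function. ∎

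**Proof of Lemma 3.1.** A *route to $s$* is any finite sequence of states $x_0,\dots,x_j=s$ with $j\ge0$. It need not follow transitions of the MDP. Its price is
$$h_{w(x_0)}(s)+L\sum_{t<j}d_w(x_t,x_{t+1}).$$
Let $W(s)$ be the infimum of these prices. The route with $j=0$ shows that $0\le W(s)\le H|w(s)|$.

Fix $s$. Since $z(s)>0$, some route has price at most
$$\min\{H|w(s)|,\ W(s)+\varepsilon z(s)/10\}.$$
Erasing loops does not increase the price. We may therefore assume that its states are distinct, so that $j\tau\le\varepsilon/64$.

Let $\Lambda=\sum_{t<j}|w(x_{t+1})-w(x_t)|$. Every state on the route has $z(x_t)\le z(s)+\Lambda$. The definition of $d_w$ gives
$$\Lambda\le\frac{H|w(s)|}L+j\tau\,(z(s)+\Lambda)\le\frac\varepsilon8z(s)+\frac\varepsilon{64}(z(s)+\Lambda).$$
Hence $\lambda:=w(x_0)$ satisfies $|\lambda-w(s)|\le\Lambda\le\varepsilon z(s)/7$.

Let $a=\pi^w(s)$ be an action with $\lambda\cdot f(s,a)+Ph_\lambda(s,a)\le h_\lambda(s)$. Appending $s'$ to the route gives a route to $s'$. Averaging over $s'\sim P(\cdot|s,a)$,
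$$\begin{aligned}
PW(s,a)&\le Ph_\lambda(s,a)+L\sum_{t<j}d_w(x_t,x_{t+1})+L\,\mathbb E\,d_w(s,s')\\
&\le W(s)+\tfrac{\varepsilon}{10}z(s)-\lambda\cdot f(s,a)+L\,\mathbb E\,d_w(s,s')\\
&\le W(s)-c_w(s,a).
\end{aligned}$$
The last step uses $|f_i|\le1$ and $\frac1{10}+\frac17\le\frac14$. Since $W\ge0$, we have $c_w+\gamma PW\le W$ under $\pi^w$. Iterating gives $V_w^{\pi^w}\le W\le H|w|$. ∎

**Proof of Lemma 3.2.** Fix $s$. Expectations are over $a\sim\pi(\cdot|s)$ and $s'\sim P(\cdot|s,a)$. Functions without an argument are evaluated at $s$ or $(s,a)$. Put
$$\Delta_i=v_i(s')-v_i(s),\qquad b_i=e^{\alpha(f_i-\varepsilon)}.$$

*The Bellman inequality produces a variance term.* Either $v_i=1$ or $v_i\le\mathbb E[b_iv_i(s')]$. In both cases,
$$0\le(v_i-1)\,\mathbb E\big[\Delta_i+(b_i-1)v_i+(b_i-1)\Delta_i\big].$$
Since $(v_i-1)^2\le w_i$, we have $(v_i-1)(b_i-1)\Delta_i\le\Delta_i^2/4+(b_i-1)^2w_i$. Therefore
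$$(v_i-1)\,\mathbb E\Delta_i\ge-w_i\,\mathbb E[b_i^2-b_i]-\tfrac14\mathbb E\Delta_i^2 .$$
The inequality $e^{2y}-e^y\le y+2y^2$, valid for $|y|\le1/4$, gives $b_i^2-b_i\le\alpha f_i-\alpha\varepsilon+8\alpha^2$. Also $U(s')-U(s)=\sum_i[(v_i-1)\Delta_i+\Delta_i^2/2]$. Summing over $i$ and using $8\alpha\le\varepsilon/8$, we obtain
$$U\le\mathbb E\Big[U(s')+\alpha\,w\cdot f-\tfrac14\|\Delta\|_2^2\Big]-\tfrac78\alpha\varepsilon|w| .\tag{7}$$

*The variance term pays for the bonus.* We have $w_i(s')-w_i(s)=(2v_i-1)\Delta_i+\Delta_i^2$ and $\sum_i(2v_i-1)^2=4z$. Let $\theta=8L\alpha=\tau+\varepsilon/(8L)$, which is at most 1. By Cauchy–Schwarz,
$$|w(s')-w(s)|\le2\sqrt z\,\|\Delta\|_2+\|\Delta\|_2^2\le\theta z+\frac2\theta\|\Delta\|_2^2 .$$
It follows that
$$\alpha L\,d_w(s,s')\le\tfrac18\alpha\varepsilon z+\tfrac14\|\Delta\|_2^2 .$$
Substituting into (7) and using (1) gives
$$\begin{aligned}
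U&\le\mathbb E[U(s')+\alpha c_w]+\tfrac38\alpha\varepsilon z-\tfrac78\alpha\varepsilon|w|\\
&\le\mathbb E[U(s')+\alpha c_w]-\beta|w|+\frac{\beta n}4 .
\end{aligned}$$

Finally, $|w|\ge2U$ implies $\beta|w|\ge\beta U+\beta|w|/2$. Rearrange, multiply by $\gamma$, and use $\gamma\beta=1-\gamma$:
$$U+\tfrac12(1-\gamma)|w|\le\gamma\,\mathbb E[U(s')+\alpha c_w]+(1-\gamma)\frac n4 .$$
All functions are bounded, so iteration proves the lemma. ∎

We will use one numerical fact three times. From $y\le y^2+1/4$ we get $|w|\le4U+n/4$. This inequality is preserved by averaging over states or iterates. Since $\alpha H\le2^{-11}$, any such averages satisfy
$$\overline U+\tfrac12\overline\Omega\le\alpha H\,\overline{|w|}+\frac{7n}{16}\quad\Longrightarrow\quad\overline U<\frac n2\ \text{ and }\ \overline\Omega<n .\tag{8}$$

### A.2 Existence and Safety Guarantees

**Proof of Theorem 3.3.** Let $X=\Delta(A)^S\times[1,M]^{S\times n}$ with the product topology. It is a compact, convex, metrizable subset of a locally convex Hausdorff space.

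For $(\pi,v)\in X$, define $w$ by (3), and let $Q^*_w$ be the minimal discounted action-value function of $c_w$. Let $\Gamma(\pi,v)$ consist of the pairs $(\pi',v')$ such that
$$v'_i=\operatorname{clip}_{[1,M]}(\mathcal T_i^\pi v_i),\qquad\operatorname{supp}\pi'(\cdot|s)\subseteq\operatorname*{arg\,min}_aQ_w^*(s,a)\quad\text{for all }i,s .$$
These sets are nonempty and convex.

By dominated convergence, each $\mathcal T^\pi_iv_i(s)$ and each $c_w(s,a)$ is continuous on $X$. The costs are uniformly bounded, so value iteration converges uniformly on $X$, and each $Q^*_w(s,a)$ is continuous too. Hence $\Gamma$ has closed graph. A correspondence with closed graph and nonempty convex values on such a set has a fixed point (Glicksberg, 1952).

At a fixed point, $v$ solves (2) and $\pi$ is optimal for $c_w$. Lemma 3.1 gives $V^\pi_w\le H|w|$. Lemma 3.2 and (8) then give $U(s)<n/2$ for every $s$, so $v_i(s)<1+\sqrt n=M$. The upper clipping in (2) is therefore never active, and (4) follows. ∎

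**Proof of Corollary 3.4.** By (4), $e^{\alpha(F_i(t)-\varepsilon t)}v_i(s_t)$ is a nonnegative supermartingale that starts at a value of at most $M$. Since $v_i\ge1$, Ville's maximal inequality and a union bound give (a).

The same supermartingale gives $\mathbb E\,e^{\alpha(F_i(T)-\varepsilon T)}\le M$. Apply the Donsker–Varadhan inequality
$$\mathbb E'Y\le D_{\rm KL}(\mathbb P'\|\mathbb P)+\log\mathbb E\,e^Y\tag{9}$$
to the first $T$ steps. By the chain rule for KL divergence,
$$\alpha\,\mathbb E'[F_i(T)-\varepsilon T]\le\delta T+o(T)+\log M .$$
This proves (b). ∎

**Proof of Theorem 3.5.** Take $\varepsilon=16\,\omega(\delta)$. If $\varepsilon>1$, the claims are trivial. Otherwise $\alpha\varepsilon\ge\delta$, and Corollary 3.4(b) gives $\mathcal L\le2\varepsilon$.

For (b), use $\delta=2\log(3n)/T$. Integrating Corollary 3.4(a),
$$R_T\le\varepsilon T+\mathbb EO_\varepsilon\le\varepsilon T+\frac{1+\log(nM)}\alpha\le\varepsilon T+\frac{\delta T}\alpha\le2\varepsilon T .\qquad∎$$

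### A.3 Guarantees for the Algorithms

**Proof of Theorem 4.1.** Introduce variables that bound $|w_i(s')-w_i(s)|$ and $d_w(s,s')$ from above. Since $\mu\ge0$, the inner maximum becomes a linear program with $O(n|S|^2)$ variables and constraints. Its objective depends linearly on $\mu$, and its constraints do not involve $\mu$. Replacing it by its dual turns (5) into one linear program of the stated size.

The elements of $\mathcal M$ are the discounted occupation measures of stationary policies, with unit initial mass at every state. Thus $\sum_{s,a}\mu\,c_w=\sum_sV^\pi_w(s)$. The objective in (5) is continuous, affine in $\mu$ and concave in $w$, and both domains are compact and convex. The minimax theorem and Lemma 3.1 show that the value is nonpositive.

Now let $\mu$ have nonpositive objective. Monotone iteration from $v=\mathbf 1$ gives a solution of (2) for its policy $\pi$. The resulting multipliers lie in $[0,M^2]^n$, so $\sum_sV_w^\pi(s)\le H\sum_s|w(s)|$. Average Lemma 3.2 over $s$ and apply (8). This gives $\sum_sU(s)<n|S|/2$. Hence $v<M$ everywhere, and (4) holds. ∎

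**The evaluation steps.** The map $\Phi(x)=\log\operatorname{clip}_{[1,M]}(\mathcal T_i^\pi e^x)$ is monotone and nonexpansive in the sup norm. Put $\theta=\beta/\log M$, $x_0=0$ and $x_{j+1}=(1-\theta)\Phi(x_j)$. Then $0\le x_{j+1}-x_j\le(1-\theta)^j\log M$, and so
$$x_j\le\Phi(x_j)\le x_j+\big((1-\theta)^j+\theta\big)\log M .$$
Thus $e^{x_j}$ meets the requirement of Step 1 once $j\ge\theta^{-1}\log(1/\theta)$.

Step 3 is ordinary discounted policy evaluation. The bound $|c_{w_k}|\le2LnM^2$ gives $|Q_{w_k}^{\pi_k}|\le B$, so restricting the estimate to $[-B,B]$ loses nothing.

**Proof of Theorem 4.2.** Bars denote averages over $k$. Let $\pi^\circ$ be the policy of Lemma 3.1 for the field $\bar w$. At each state $x$, the exponential weights regret bound for losses in $[-B,B]$ gives
$$\frac1K\sum_k\big\langle\pi_k(\cdot|x)-\pi^\circ(\cdot|x),\,Q_{w_k}^{\pi_k}(x,\cdot)\big\rangle\le B\sqrt{\frac{2\log|A|}K}+\frac{2n\varepsilon}{32}\le\frac{3n\varepsilon}{32}.$$
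The performance difference identity is
$$V_{w_k}^{\pi_k}(s)-V_{w_k}^{\pi^\circ}(s)=\sum_{t\ge0}\gamma^t\,\mathbb E_s^{\pi^\circ}\big\langle\pi_k(\cdot|s_t)-\pi^\circ(\cdot|s_t),\,Q_{w_k}^{\pi_k}(s_t,\cdot)\big\rangle .$$
Using $\gamma\alpha/(1-\gamma)=2/\varepsilon$ and the concavity of $c_w$ in $w$, we get
$$\frac{\gamma\alpha}K\sum_kV_{w_k}^{\pi_k}(s)\le\gamma\alpha V_{\bar w}^{\pi^\circ}(s)+\frac{3n}{16}\le\alpha H|\bar w(s)|+\frac{3n}{16}.$$
Each $v_k$ is a critic for $\pi_k$. Lemma 3.2 and (8) now yield
$$\overline U(s)<n/2,\qquad\overline\Omega(s)<n\qquad\text{for every }s.\tag{10}$$
Moreover, $e^{\alpha\varepsilon}<2$, so Step 1 guarantees
$$v_{k,i}(s)<M/2\quad\Longrightarrow\quad\mathcal T_i^{\pi_k}v_{k,i}(s)\le e^{\alpha\varepsilon}v_{k,i}(s).\tag{11}$$

(a) Summing (10) over $s$ shows that some $k$ has $\sum_sU_k(s)<n|S|/2$. Then $v_k<M/2$ everywhere. By (11), the proof of Corollary 3.4 applies with slack $2\varepsilon$.

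(b) The choice of $\varepsilon$ gives $2^{-13}\le\beta T\le2^{-12}$, $H\le T$ and $\varepsilon\ge T^{-1/3}$. The bound on $K$ follows.

Call a state bad for $k$ if some entry of $v_k$ there is at least $M/2$. At such a state $|w_k|\ge M^2/8$. By (10), the probability over $k$ and the trajectory of visiting a bad state by time $T$ is at most
$$\frac8{M^2}\cdot\frac{\gamma^{-T}}{1-\gamma}\,\overline\Omega(s_0)\le\frac{16n}{\beta M^2}=\frac\xi2 .$$
By (11), the process $e^{\alpha(F_i(t)-2\varepsilon t)}v_{k,i}(s_t)$, stopped at the first bad state, is a supermartingale. Ville's inequality and a union bound show that, with total probability at least $1-\xi$,
$$\max_i\max_{t\le T}F_i(t)\le2\varepsilon T+\alpha^{-1}\log(2nM/\xi).$$
Since $\alpha^{-1}\le2^{12}\varepsilon T$, the claim follows. ∎

**Proof of Theorem 4.3.** Put $\delta=\alpha\varepsilon$. From $N\ge2$ samples of a distribution $q$ on $k$ points, the add-one estimator $\widehat q$ satisfies
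$$D_{\rm KL}(q\|\widehat q)=O\big(k\log(k/\xi)\log N/N\big)$$
with probability $1-\xi$ (Bhattacharyya et al., 2021). Hence $\widetilde O(|S|/\delta)$ samples per pair give, with probability $1-\xi$, a model with $D_{\rm KL}(P(\cdot|s,a)\|\widehat P(\cdot|s,a))\le\delta$ for all pairs. The total is the stated sample size.

We first show that $\widehat P$ satisfies Assumption 2.1 for $f-\varepsilon\mathbf 1$. By scaling, take $|\lambda|=1$. Let $h=h_\lambda$, let $a$ be its minimizing action at $s$, and put $g=\lambda\cdot f(s,a)$.

Set $\kappa=\varepsilon/(4H)$, $\varphi(x)=x-\kappa x^2$ and $\hat h=\varphi\circ h$, which takes values in $[0,H]$. On $[0,H+1]$, the function $\varphi$ is increasing, concave and 1-Lipschitz. Therefore
$$P\hat h=\varphi(Ph)-\kappa\operatorname{Var}_Ph\le\varphi(h(s)-g)-\kappa\operatorname{Var}_Ph\le\hat h(s)-g+\frac\varepsilon2-\kappa\operatorname{Var}_Ph .$$
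Let $u=\sqrt{\widehat P}-\sqrt P$. Then $\|u\|_2^2\le\delta$ and $\widehat P-P=2u\sqrt P+u^2$. Centering $\hat h$ at $P\hat h$ gives
$$(\widehat P-P)\hat h\le2\sqrt{\delta\operatorname{Var}_Ph}+\delta H\le\kappa\operatorname{Var}_Ph+\frac{5H\delta}\varepsilon .$$
Since $5H\alpha\le\varepsilon/2$, adding the two displays gives $g-\varepsilon+\widehat P\hat h\le\hat h(s)$, as required.

For each $J\in\varepsilon\mathbb Z\cap[0,1]$, let $f^J$ be $(f-\varepsilon\mathbf 1)/2$ with $J$ in place of $J^\star$. Solve (5) for $(\widehat P,f^J)$, and keep the largest $J$ with nonpositive value. Every grid point $J\le J^\star$ qualifies, so the chosen one exceeds $J^\star-\varepsilon$.

The resulting policy satisfies (4) in the estimated model. Running it under $P$ is a $\delta$-perturbation, so its true long-run loss for $f^J$ is at most $2\varepsilon$. Its loss for $f$ is then at most $6\varepsilon$. ∎

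### A.4 Proofs of the Lower Bounds

In the corridor (6) we have $r\le\frac12+\frac12(C_1-l_1)$, with equality at the rests. Hence $J^\star=1/2$, and
$$f_0=-\frac a4+\rho\,\mathbf 1\{\text{attempt}\},\qquad f_1=\frac a2 .$$
Given $\lambda$, choose a direction $a$ with $a(\lambda_1/2-\lambda_0/4)\le0$. Let $h_\lambda(s)$ be $\lambda_0\rho/p$ times the distance from $s$ to the end in that direction. This verifies Assumption 2.1 whenever $\rho N/p\le H$. The same argument applies if right and left attempts succeed with different probabilities $p_+,p_-\ge p$.

**Lemma A.1.** *Let $1\le p_+/p_-\le e^\rho$, and let a stationary policy have $\mathcal L\le\rho/32$ from state $0$. Then its chain is irreducible, and the stationary masses $x_+,x_-$ of the right and left rests satisfy $|\log(x_+/x_-)|<\rho/2$.*

*Proof.* The highest state reachable from $0$ is reachable from every lower state. So the chain enters a unique recurrent class, which is an interval. Let $y_\pm$ be the stationary masses of right and left attempts, and let $y=y_++y_-$. Flow balance gives $p_+y_+=p_-y_-$, so $|y_+-y_-|\le\rho y/2$.

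The loss bound says that $\mathbb Ea\le\rho/16$ and $\rho y-\mathbb Ea/4\le\rho/32$. Hence $|\mathbb Ea|\le\rho/8$ and $y\le3/64$. Since $\mathbb Ea=x_+-x_-+y_+-y_-$,
$$\frac{|x_+-x_-|}{x_++x_-}\le\frac{\rho/8+3\rho/128}{61/64}<\frac\rho6 .$$
Both rests therefore have positive mass, so the recurrent class is the whole corridor. Finally, $|\log(x_+/x_-)|\le2\operatorname{artanh}(\rho/6)<\rho/2$. ∎

**Proof of Theorem 5.1.** Take
$$\rho=\omega(\delta),\qquad N=\min\{|S|-1,\lfloor H/\rho\rfloor\},\qquad p=\min\{1,2\rho N/H\}.$$
Then $\rho N/p\le H$ and $N\ge\frac12\min\{|S|,H/\rho\}$. If $|S|>H/\rho$, then $p=1$.

(a) Put $\theta=\rho/(2N)$, and tilt the one-step law to
$$\mathbb P'(a,s'|s)=\pi(a|s)P(s'|s,a)\,e^{\theta(s'-s)}/Z_s ,$$
where $Z_s$ normalizes. This is a stationary policy run with success probabilities $p_\pm=pe^{\pm\theta}/(1-p+pe^{\pm\theta})$. Their ratio lies in $[1,e^\rho]$, and both equal 1 if $p=1$.

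Under the tilt with any parameter $u\in[0,\theta]$, the variance of $s'-s$ is at most $pe^{2u}\le2p$. The KL divergence at each state is therefore
$$\int_0^\theta u\operatorname{Var}_u(s'-s)\,du\le p\theta^2\le\frac{\rho^3}{2HN}\le\max\Big\{\frac{\rho^3}{H|S|},\frac{\rho^4}{H^2}\Big\}=\delta .$$
So the original and the tilted process are both $\delta$-perturbations of $\pi$.

Suppose that both have $\mathcal L\le\rho/32$. If $\nu$ is the original stationary distribution, detailed balance shows that the tilted one is proportional to $\nu(s)Z_se^{2\theta s}$. The ratio $x_+/x_-$ is thus multiplied by $e^{2\theta N}=e^\rho$. This contradicts Lemma A.1.

(b) We may assume $\alpha'>0$. The tail bound makes $\mathbb E\exp(\alpha'(F_i(T)-\varepsilon T)/2)$ bounded in $T$. By (9), every $\delta$-perturbation has $\mathcal L\le\varepsilon+2\delta/\alpha'$. By (a), one of them has $\mathcal L>2\varepsilon$. Hence $\alpha'<2\delta/\varepsilon=O(\alpha)$.

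(c) Let $R=R_T$, $T'=\lfloor T/2\rfloor\ge T/3$ and $Y_t=\max_{j\le t}\|F(j)\|_\infty$. The first step alone gives $R\ge1/4$. The quantity $F_0+F_1/2$ equals $\rho$ times the number of attempts, so it is nonnegative. Thus $\|F\|_\infty\le2\max\{F_0,F_1\}$ and $\mathbb E_0Y_T\le2R$. We may assume $R\le\rho T'/16$, since otherwise the bound holds.

*A bound from every state.* Suppose that state $N$ has not been visited by time $T'$, and that $k$ attempts were made. All other steps were left rests, so $2F_1(T')\le2k-T'$. Since $\rho k\le\frac32Y_T$, this forces $T'\le4Y_T/\rho$. By Markov's inequality, that event has probability at most $1/2$.

Every state $x$ is therefore visited by time $T'$ with probability at least $1/2$. During the following $T'$ steps, $F$ moves by at most $2Y_T$. The strong Markov property gives $\mathbb E_xY_{T'}\le8R$.

*Exponential tails.* We now have $\mathbb P_x(Y_{T'}\ge32R)\le1/4$ for all $x$. Put $\Lambda=36R\ge32R+1$. Increments of $F$ have sup norm at most 1. Restarting when $\|F\|_\infty$ first reaches each multiple of $\Lambda$ gives $\mathbb P_x(Y_{T'}\ge j\Lambda)\le4^{-j}$. Hence $\mathbb E_x2^{Y_{T'}/\Lambda}\le4$.

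*Change of measure.* Over $T'$ steps, the perturbation in (a) has KL divergence at most $T'\delta\le1/2$. By (9), it satisfies $\mathbb E'_xY_{T'}\le3\Lambda$ for every $x$. It is Markov, so summing over blocks gives $\mathcal L\le108R/T'$. Comparing with (a),
$$R>\frac{\rho T'}{3456}\ge2^{-14}\rho T .$$

For the last claim, alternate between the two constant actions in blocks of length $k=\lceil\sqrt{HT}\rceil$. The partial sums of the actions are at most $k$ in absolute value. Each block contains at most $N/p\le H/\rho$ attempts in expectation. Since $H\le T$, we get $R_T\le k/2+H\lceil T/k\rceil\le3\sqrt{HT}$. ∎

**Proof of Proposition 5.2.** Take $N=1$ and $p=\rho/H$. Consider the two models $(p_+,p_-)=(p,p)$ and $(pe^\rho,p)$. Both satisfy Assumption 2.1 and have $J^\star=1/2$.

If a stationary policy has $\mathcal L\le\rho/32$ in the first model, then Lemma A.1 applies to it, and passing to the second model multiplies $x_+/x_-$ by $e^\rho$. By the same lemma, its loss in the second model exceeds $\rho/32$.

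The laws of the algorithm's output in the two models are therefore at total variation distance at least $1/2$. By Pinsker's inequality, the KL divergence between the laws of its observations is at least $1/2$. Each sample contributes at most
$$D_{\rm KL}\big(\operatorname{Ber}(p)\,\|\,\operatorname{Ber}(pe^\rho)\big)\le\frac{p\,(e^\rho-1)^2}{e^\rho(1-pe^\rho)}\le\frac{2\rho^3}H .$$
At least $H/(4\rho^3)$ samples are therefore needed. ∎
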